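# A SHORT PROOF OF A CORRECTED FORM OF THE BANKS–JACOBS MAXIMAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Banks and Jacobs stated a maximal principle for the time optimal control of linear functional differential equations with delays in state and control and with nonconvex control sets. We give a short, self-contained proof. We assume, as they do, that the point delays move monotonically, that the permitted values of the initial function at $0$ form a convex set, and that the optimal time is positive. We add one condition on the control at the initial instant $-\tau$, because an example shows that the printed statement is false without it. When that condition is dropped, we prove the principle with this one control value held fixed. We also reprove their compactness theorem for attainable sets. Finally, for constant lags and analytic coefficients, we show that the fundamental matrix is piecewise analytic, even with a distributed delay and incommensurate lags.

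## §1. Introduction.

The main result of Banks and Jacobs [B-1] is the maximal principle for system (2.1) below. It is their Theorem 4.1, and it rests on their Theorems 3.1 and 3.2, which give the compactness, continuity and convexity of the attainable sets. Their proof uses:

- a variation of parameters formula [B-2] and an unsymmetric Fubini theorem;
- an expansion of the kernels into series of jump functions;
- the theorems of Lusin, Scorza-Dragoni and Filippov for multifunctions;
- Liapunov's convexity theorem, in the forms due to Olech and Castaing.

Later maximal principles for delay systems, such as [C-1, B-5], treat other classes of problems by the Dubovitskii–Milyutin method or by nonsmooth analysis. We know of no later proof of this particular theorem. The evident way to shorten the original is to build a nonatomic measure from the kernels and apply Lindenstrauss's proof of Liapunov's theorem [L-2], which needs the Banach–Alaoglu and Krein–Milman theorems.

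Our proof of the principle needs none of these tools. It rests on two observations. First, by repeated bisection and the linear dependence of $n+1$ vectors in $R^n$, a mixture of two controls can be rounded to one control or the other at all but $n$ instants, without moving the endpoint. Second, the value of a control at a single instant other than $-\tau$ has no effect on the trajectory. Together these make the attainable sets convex. We then separate them from the target just before the optimal time and pass to the limit. Compactness and Hausdorff continuity of the attainable sets are not used.

The instant $-\tau$ is a real exception. The hypotheses of [B-1] allow the control kernel to jump there, and Example 4.1 shows that their Theorems 3.2 and 4.1 can then fail. We therefore prove these two theorems under an extra property $(\Delta_3)$, and show what remains true without it. All numbering and corrections refer to the report version of [B-1]; we have not compared the journal version.

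Section 2 contains the hypotheses and the adjoint identity. Section 3 treats the attainable set (Theorems 3.1 and 3.2), and section 4 the maximal principle (Theorem 4.1). The proof of the principle consists of Lemmas 2.1, 3.1 and 3.2, Theorem 3.1, and section 4. Section 5 is independent of sections 3 and 4. It replaces the other long argument of [B-1], the proof of their Theorem 5.2, by a short proof of a stronger statement. For constant lags and analytic coefficients, this answers the question raised after that proof.

Several of the ideas are borrowed. Lemma 3.1 is a form of Liapunov's theorem, for which see also [L-2, A-2, T-1]. Its rounding step is the floating variable argument of Beck and Fiala [B-3], and Alon and Graur [A-1, §4.2] alternate this step with bisection to split measures approximately. We run that procedure to the limit and allow atoms. The reduction to a Volterra equation is standard [H-1, Ch. 6]. The separation argument follows [L-1] and the transversality argument of [B-1]. The compactness proof uses the idea of Olech's lemma [O-1, A-3] and a measurable subsequence device found in [K-1]. Section 5 is a version of the method of steps [B-4].

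## §2. Notation and Standing Hypotheses.

Vectors are rows with the Euclidean norm. Matrices carry the operator norm, and a prime denotes transposition. A Stieltjes integral over $[a,b]$ with integrator $H$ gives the endpoints the masses $H(a+)-H(a)$ and $H(b)-H(b-)$. The system is

$$\dot x(t)=\int_{-\tau}^0x(t+s)\,d_sF(t,s)+\int_{-\tau}^t h(u(s),s)\,d_sG(t,s),\qquad x=\varphi\ \text{ on }[-\tau,0]. \tag{2.1}$$

The following hypotheses, those of [B-1], are in force in sections 2–4.

1°) $F$ and $G$ are Lebesgue measurable $n\times n$ matrix functions on $R\times R$. Both are constant in $s$ for $s\le-\tau$. Also $F(t,s)=0$ for $s\ge0$, and $G(t,s)=0$ for $s\ge t$.

2°) $F(t,\cdot)$ and $G(t,\cdot)$ have total variation at most $\beta(t)$, where $\beta$ is locally summable. They are normalized to be left continuous for $s<0$ and $s<t$, respectively.

3°) $h:R^m\times R\to R^n$ is continuous in its first variable and Borel in its second.

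4°) $\Phi(s)\subset R^n$, $-\tau\le s\le0$, and $U(s)\subset R^m$, $s\ge-\tau$, are Borel measurable multifunctions with nonempty compact values. The sets $\Phi(s)$ and $h(U(s),s)$ are uniformly bounded (see Remark 2.1).

By left continuity, $F$ and $G$ are measurable for the product of the Lebesgue sets in $t$ and the Borel sets in $s$. This supplies the measurability needed in the integrals below.

A pair $(\varphi,u)$ is *admissible* on $[-\tau,t]$ if $\varphi$ and $u$ are Borel selections of $\Phi$ on $[-\tau,0]$ and of $U$ on $[-\tau,t]$. A Borel measurable multifunction with nonempty closed values in $R^p$ has a Borel selection [K-2]. Hence admissible pairs exist and can be prolonged; this is our only use of the measurability of $\Phi$ and $U$. The *attainable set* $\mathscr A_t$ consists of the endpoints $x(t,\varphi,u)$ of the responses to admissible pairs.

Fix $t$ and put $w(s)=h(u(s),s)$. We call $v=(\varphi,w)$ the *input*, and regard it as a function on $[-\tau,t]$ by setting $\varphi=0$ for $s>0$. We shall also use arbitrary bounded Borel inputs. The *forcing term* of an input is

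$$f(\alpha)=\int_{-\tau}^0\varphi(s)\,d_sF(\alpha,s-\alpha)+\int_{-\tau}^{\alpha}w(s)\,d_sG(\alpha,s),\qquad 0<\alpha\le t. \tag{2.2}$$

The first integral vanishes for $\alpha\ge\tau$. It does not involve $\varphi(0)$, because $F(\alpha,\cdot)$ is left continuous at $-\alpha$. Moreover $|f|\le2\beta\sup|v|$.

**Lemma 2.1.** *Every bounded Borel input has a unique response $x$, absolutely continuous on $[0,t]$, and*

$$\sup_{[0,t]}|x|\le C\Big(|\varphi(0)|+\int_0^t|f|\Big), \tag{2.3}$$

*where $C$ does not depend on the input. For each $e\in R^n$ the adjoint equation*

$$\psi(s)+\int_s^t\psi(\alpha)F'(\alpha,s-\alpha)\,d\alpha=e,\qquad0\le s\le t, \tag{2.4}$$

*has a solution of bounded variation, and*

$$\langle x(t),e\rangle=\langle\varphi(0),\psi(0)\rangle+\int_0^t\langle f(\alpha),\psi(\alpha)\rangle\,d\alpha. \tag{2.5}$$

*Proof.* Write $x(s)=\varphi(0)+\int_0^sy$ for $s\ge0$. For $c<0$ the measure $d_sF(\alpha,s)$ gives $[c,0]$ the mass $-F(\alpha,c)$. Thus Fubini's theorem turns (2.1) into

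$$y(\alpha)+\int_0^\alpha y(r)F(\alpha,r-\alpha)\,dr=f(\alpha)-\varphi(0)F(\alpha,-\alpha). \tag{2.6}$$

Let $b=\int_0^t\beta$. Since $|F(\alpha,\cdot)|\le\beta(\alpha)$, the $k$th power of the integral operator in (2.6) has norm at most $b^k/k!$ on $L^1$. The same bound holds for the operator in (2.4) on bounded Borel functions. Neumann series therefore solve both equations uniquely and give (2.3).

The integral in (2.4) may be taken over $[0,t]$, since its integrand vanishes for $\alpha\le s$. Hence $\operatorname{Var}\psi\le b\sup|\psi|$.

Take the scalar product of (2.6) with $\psi(\alpha)$ and integrate. By Fubini's theorem and (2.4), the left side becomes $\int_0^t\langle y,e\rangle=\langle x(t)-\varphi(0),e\rangle$. By (2.4) at $s=0$, the right side becomes $\int_0^t\langle f,\psi\rangle-\langle\varphi(0),e-\psi(0)\rangle$. This is (2.5). ∎

Write $Lv=x(t)$. The map $L$ is linear. By (2.2), (2.3) and dominated convergence, it is also *boundedly continuous*: $Lv_k\to Lv$ whenever the $v_k$ are uniformly bounded and converge to $v$ at every point.

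**Remark 2.1.** Condition (2.4) of [B-1] is printed as a bound on diameters, but it is used there as a bound on norms. A bound on diameters alone does not make the integrals exist. The literal reading is nevertheless covered, provided that for one admissible pair both integrals in (2.2) exist and are locally summable in $\alpha$. Subtracting that pair's input from all the others restores 4°) and translates $\mathscr A_t$ by a continuous function of $t$. So section 3 carries over. Section 4 uses only convexity and Lemma 2.1, whose proof applies to any summable $f$.

## §3. Convexity and Compactness of the Attainable Set.

We begin with the rounding lemma. A number is called *fractional* if it lies in $(0,1)$.

**Lemma 3.1.** *Let $\ell$ be a boundedly continuous linear map from the bounded real Borel functions on a compact interval $J$ into $R^n$. For each $a\in[0,1]$ there is a Borel function $\omega:J\to[0,1]$, fractional at no more than $n$ points, such that $\ell(\omega)=a\ell(1)$.*

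*Proof.* Repeated bisection partitions $J$ into $2^k$ cells at stage $k$. Put $\omega_0\equiv a$. Given $\omega_{k-1}$, consider the functions $\omega:J\to[0,1]$ which are constant on the cells of stage $k$, satisfy $\ell(\omega)=a\ell(1)$, and agree with $\omega_{k-1}$ wherever it equals $0$ or $1$. One such function is $\omega_{k-1}$ itself. Let $\omega_k$ be one with the fewest fractional cells.

There are at most $n$ of these cells. Otherwise some nontrivial linear combination $\eta$ of their indicator functions has $\ell(\eta)=0$. Increasing $c$ from $0$ until a fractional value of $\omega_k+c\eta$ first reaches $0$ or $1$ would then contradict the choice of $\omega_k$.

Let $N$ be the set of points at which every $\omega_k$ is fractional. Distinct points eventually lie in distinct cells, so $N$ has at most $n$ points. At any other point the sequence $\omega_k$ is eventually constant, with value $0$ or $1$. A subsequence therefore converges everywhere, and its limit is the required function. ∎

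The next two properties come from [B-1]. The families in them are finite or countable.

$(\Delta_1)$ The discontinuities of $F(t,\cdot)$ in $(-\tau,0)$ are among points $-\theta_i(t)$, where each $t-\theta_i(t)$ is continuous and strictly increasing.

$(\Delta_2)$ The discontinuities of $G(t,\cdot)$ in $(-\tau,t)$ are among points $\zeta_i(t)$, where each $\zeta_i$ is continuous and strictly increasing.

The additional property is the following.

$(\Delta_3)$ Either $h(U(-\tau),-\tau)$ is convex, or $G(t,\cdot)$ is continuous at $-\tau$ for almost every $t>0$.

**Lemma 3.2.** *Assume $(\Delta_1)$ and $(\Delta_2)$. The response on $[0,t]$ is unaffected by changing $\varphi$ at one point $s<0$, or $w$ at one point $s>-\tau$. Under the second alternative of $(\Delta_3)$, it is also unaffected by changing $w(-\tau)$.*

*Proof.* Changing $\varphi(s)$ alters $f(\alpha)$ only if $F(\alpha,\cdot)$ jumps at $s-\alpha$. This requires $\alpha-\tau=s$, or $\alpha-\theta_i(\alpha)=s$ for some $i$. Changing $w(s)$ alters $f(\alpha)$ only if $G(\alpha,\cdot)$ jumps at $s$. For $s>-\tau$ this requires $\alpha=s$, or $\zeta_i(\alpha)=s$ for some $i$.

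Each of these countably many equations has at most one root $\alpha$. So $f$ changes only on a null set, as it also does in the last case of the lemma. Now apply (2.3) to the difference of the inputs. ∎

**Theorem 3.1.** *If $\Phi(0)$ is convex and $(\Delta_1)$, $(\Delta_2)$, $(\Delta_3)$ hold, then $\mathscr A_t$ is convex for every $t\ge0$.*

*Proof.* Let $v_0,v_1$ be the inputs of two admissible pairs, and let $a\in[0,1]$. Apply Lemma 3.1 to $\ell(\omega)=L(\omega(v_1-v_0))$. The input $v=(1-\omega)v_0+\omega v_1$ satisfies

$$Lv=(1-a)Lv_0+aLv_1 .$$

Away from the finitely many fractional points, $v$ is produced by using the first pair where $\omega=0$ and the second where $\omega=1$. Consider the two components of $v$ at a fractional point. The value $\varphi(0)$ is permitted because $\Phi(0)$ is convex. The value $w(-\tau)$ is produced by a permitted control value under the first alternative of $(\Delta_3)$. By Lemma 3.2, every remaining value can be replaced by that of $v_0$ without changing $Lv$. Hence $Lv\in\mathscr A_t$. ∎

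The rest of this section recovers Theorem 3.1 of [B-1]. It is not needed for the maximal principle.

**Lemma 3.3.** *Given admissible inputs $v_k$, there is an admissible input $v$ such that $v(s)$ is a cluster point of $v_k(s)$ for every $s$.*

*Proof.* Let $z_k=(\varphi_k,u_k)$ be the corresponding pairs. For each $s$ the sequence $z_k(s)$ stays in a compact set. Let $c(s)$ be the upper limit of its first coordinate. Put $k_0=0$, and let $k_j(s)$ be the least index beyond $k_{j-1}(s)$ at which that coordinate is within $1/j$ of $c(s)$.

The functions $s\mapsto z_{k_j(s)}(s)$ are Borel, and their first coordinates converge. Repeat this for each remaining coordinate. The limit is an admissible pair, and its input has the required property because $h(\cdot,s)$ is continuous. ∎

**Theorem 3.2.** *Under the standing hypotheses alone:*

(i) *each $\mathscr A_t$ is compact;*

(ii) *$t\mapsto\mathscr A_t$ is continuous in the Hausdorff metric;*

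(iii) *$\bigcup_{0\le t\le T}\mathscr A_t$ is compact for every $T\ge0$.*

*Proof of* (i). Since $L$ is boundedly continuous, it is integration against a matrix of finite Borel measures. By the Radon–Nikodym theorem, $Lv=\int vV\,d\lambda$ for a finite positive measure $\lambda$ and a bounded Borel matrix function $V$. Let $D$ be the countable set of points of positive mass, and let $D^c=[-\tau,t]\setminus D$. Admissible pairs can be spliced along Borel sets, so $\mathscr A_t=P+Q$, where

$$P=\Big\{\int_DvV\,d\lambda\Big\},\qquad Q=\Big\{\int_{D^c}vV\,d\lambda\Big\},$$

and $v$ ranges over the admissible inputs.

Any sequence of admissible inputs has a subsequence converging at each point of $D$. Lemma 3.3 and dominated convergence then show that $P$ is compact.

The set $Q$ is bounded. It is convex by Lemma 3.1, since finite subsets of $D^c$ are null. A compact convex set in $R^n$ is the convex hull of its extreme points. So it suffices to show that each extreme point $z$ of $\overline Q$ belongs to $Q$.

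Choose admissible $v_k$ such that $g_k=v_kV$ satisfies $\int_{D^c}g_k\,d\lambda\to z$. Suppose that $(g_k)$ is not Cauchy in $L^1(D^c,\lambda)$. Then there are indices $k_j,l_j\to\infty$ and Borel sets $B_j\subset D^c$ with

$$d_j=\int_{B_j}(g_{l_j}-g_{k_j})\,d\lambda\to d\ne0 .$$

Indeed, take $B_j$ to be a set on which a suitable coordinate of the difference has one sign, and pass to a subsequence. By splicing along $B_j$, both $\int_{D^c}g_{k_j}\,d\lambda+d_j$ and $\int_{D^c}g_{l_j}\,d\lambda-d_j$ lie in $Q$. Thus $z\pm d\in\overline Q$, a contradiction.

Hence a subsequence of $(g_k)$ converges almost everywhere on $D^c$. Lemma 3.3, applied to that subsequence, identifies the limit as $vV$ with $v$ admissible. So $z\in Q$.

*Proof of* (ii) *and* (iii). By (2.3) and (2.1), all admissible responses on $[0,T]$ satisfy $|\dot x|\le C_1\beta$ with one constant $C_1$. Admissible pairs can be prolonged to $T$, so the Hausdorff distance between $\mathscr A_t$ and $\mathscr A_{t'}$ is at most $C_1|\int_t^{t'}\beta|$. This proves (ii), and (iii) follows from (i) and (ii). ∎

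## §4. The Maximal Principle.

Let the target $\mathscr T(t)\subset R^n$ be nonempty, compact, and continuous in $t$ in the Hausdorff metric. A triple $\{\varphi^*,u^*,t^*\}$ is *time optimal* if the pair is admissible on $[-\tau,t^*]$, the point $x^*=x(t^*,\varphi^*,u^*)$ lies in $\mathscr T(t^*)$, and $\mathscr A_t\cap\mathscr T(t)=\emptyset$ for $0\le t<t^*$. We take $t^*>0$, as Lemma 4.1 of [B-1] also requires. If $t^*=0$, then $x^*$ may be interior to $\mathscr A_0=\Phi(0)$.

**Theorem 4.1.** *Let $\Phi(0)$ be convex, let $(\Delta_1)$ and $(\Delta_2)$ hold, and let $\{\varphi^*,u^*,t^*\}$ be time optimal with $t^*>0$.*

(a) *Suppose that $(\Delta_3)$ holds. Then $x^*$ is a boundary point of $\mathscr A_{t^*}$, and there is a support hyperplane at $x^*$ whose outward unit normal $e$ has the following properties. Let $\psi$ be the solution of bounded variation of (2.4) with $t=t^*$, extended by zero beyond $t^*$. For every $\varphi_0\in\Phi(0)$ and all admissible $\varphi$ and $u$,*

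$$1^\circ)\quad\langle\varphi^*(0),\psi(0)\rangle\ge\langle\varphi_0,\psi(0)\rangle;$$

$$2^\circ)\quad\int_0^\tau\Big\langle\int_{-\tau}^0[\varphi^*(s)-\varphi(s)]\,d_sF(\alpha,s-\alpha),\ \psi(\alpha)\Big\rangle d\alpha\ge0;$$

$$3^\circ)\quad\int_0^{t^*}\Big\langle\int_{-\tau}^{t^*}[h(u^*(s),s)-h(u(s),s)]\,d_sG(\alpha,s),\ \psi(\alpha)\Big\rangle d\alpha\ge0.$$

*If $\mathscr T(t)$ is a fixed compact convex set $\mathfrak T$, the hyperplane can be chosen to support $\mathfrak T$ as well and to separate it from $\mathscr A_{t^*}$.*

(b) *Without $(\Delta_3)$, the same conclusions hold for the system in which $U(-\tau)$ is replaced by $\{u^*(-\tau)\}$.*

*Proof.* For $t<t^*$ let $Z_t$ consist of one point of $\mathscr T(t)$ nearest to $x^*$. In the case of a fixed convex target, take $Z_t=\mathfrak T$ instead. The sets $\mathscr A_t$ and $Z_t$ are disjoint by optimality, and both are convex by Theorem 3.1 and the choice of $Z_t$. Hence there is a unit vector $e_t$ with

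$$\langle x,e_t\rangle\le\langle z,e_t\rangle,\qquad x\in\mathscr A_t,\ z\in Z_t. \tag{4.1}$$

Choose $t_k\uparrow t^*$ with $e_{t_k}\to e$. There are points $z_k\in Z_{t_k}$ tending to $x^*$. For any pair admissible on $[-\tau,t^*]$, insert $x(t_k,\varphi,u)$ and $z_k$ in (4.1). The response is continuous, so in the limit

$$\langle x(t^*,\varphi,u),e\rangle\le\langle x^*,e\rangle. \tag{4.2}$$

Thus $e$ is an outward normal at the boundary point $x^*$. For a fixed convex target, insert $x(t_k,\varphi^*,u^*)$ and any $z\in\mathfrak T$ instead. This gives $\langle x^*,e\rangle\le\langle z,e\rangle$, which is the transversality assertion.

Now express both sides of (4.2) by (2.5) and (2.2). The three data $\varphi(0)$, $\varphi|[-\tau,0)$ and $u$ can be varied independently. Varying one at a time gives 1°), 2°) and 3°). This proves (a).

For (b), the smaller system satisfies $(\Delta_3)$ and the given triple remains time optimal, so (a) applies. ∎

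**Example 4.1.** Property $(\Delta_3)$ cannot simply be omitted. Let $n=m=2$ and $F=0$. Let $G(t,s)=-E$ for $s\le-\tau<t$, where $E$ is the identity matrix, and let $G(t,s)=0$ otherwise. Put

$$\Phi\equiv\{(1,1)\},\qquad U\equiv\{(0,0),(\pm1,0),(0,\pm1)\},\qquad h(u,s)=u-(1,1),\qquad\mathscr T\equiv\{(0,0)\}.$$

All the hypotheses of Theorems 3.2 and 4.1 of [B-1] hold. In particular, a jump of $G$ at $-\tau$ is expressly allowed there, under the name $C_{-1}(t)$. The responses are

$$x(t)=(1-t)(1,1)+t\,u(-\tau).$$

Every point of $U$ has a zero coordinate, so the origin cannot be reached before time $1$. It is reached at $t^*=1$ with $u^*(-\tau)=0$. But $\mathscr A_1=U$ is not convex and has no support hyperplane through the origin. Since $\psi\equiv e$, condition 3°) also forces $e=0$.

The oversight in [B-1] is that the term containing $C_{-1}$ in their formula (3.9) jumps at the same $s$ for every $t$. Averaging over $t$ therefore does not remove the jump.

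## §5. Piecewise Analyticity of the Fundamental Matrix.

Let $0=\theta_0<\theta_1<\dots<\theta_K\le\tau$ be constants. The fundamental matrix is the solution of

$$\dot X(t)=\sum_{i=0}^KX(t-\theta_i)A_i(t)+\int_{-\tau}^0X(t+s)A(t,s)\,ds,\qquad t>\sigma, \tag{5.1}$$

with $X(\sigma)=E$ and $X(t)=0$ for $t<\sigma$. A function is called *analytic* on a closed set if it agrees there with a function real analytic on a neighborhood of the set. Let $\Lambda$ be the set of nonnegative integer combinations of $\theta_1,\dots,\theta_K,\tau$. It has finitely many points in each bounded interval.

For commensurate lags, Theorem 5.2 of [B-1] gives analyticity of $X$ on the open intervals of a partition. Their Theorem 5.1 gives it on the closed intervals when also $A=0$. The next theorem contains both.

**Theorem 5.1.** *Let the $A_i$ be analytic on $[\sigma,\infty)$, and let $A$ be analytic on $[\sigma,\infty)\times[-\tau,0]$. Then $X$ is analytic on $[a,b]$ whenever $a<b$ are consecutive points of $\sigma+\Lambda$. The lags need not be commensurate.*

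*Proof.* Take $\sigma=0$, and assume the assertion for all earlier intervals. Let $d$ be one of $\theta_1,\dots,\theta_K,\tau$. Since $\Lambda+d\subset\Lambda$, we have $b-d\le a$, and $(a-d,b-d)$ contains no point of $\Lambda$. This interval therefore lies in the negative half-line or in a single earlier interval. So on $(a,b)$ we have $X(t-d)=X_d(t)$, with $X_d$ analytic on $[a,b]$.

The integral in (5.1) equals $\int_{t-\tau}^tX(r)A(t,r-t)\,dr$. Split it at $b-\tau$ and at $a$. On $(a,b)$ we obtain

$$\dot X(t)=g(t)+X(t)A_0(t)+(t-a)\int_0^1X\big(a+\rho(t-a)\big)A\big(t,(\rho-1)(t-a)\big)\,d\rho, \tag{5.2}$$

where

$$g(t)=\sum_{i=1}^KX_{\theta_i}(t)A_i(t)+(b-t)\int_0^1X_\tau\big(t+\rho(b-t)\big)A\big(t,\rho(b-t)-\tau\big)\,d\rho+\int_{b-\tau}^aX(r)A(t,r-t)\,dr .$$

Let $\Omega$ and $\Omega_1$ be the complex $\epsilon$-neighborhoods of $[a,b]$ and $[-\tau,0]$. For small $\epsilon$, the $A_i$ and $X_d$ extend to bounded holomorphic functions on $\Omega$, and $A$ extends to one on $\Omega\times\Omega_1$. The set $\Omega$ is convex. For $t\in\Omega$, every second argument of $A$ in the last two displays lies in $\Omega_1$. Hence $g$ is bounded and holomorphic on $\Omega$, and so is $Z_0(z)=X(a)+\int_a^zg$.

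Integrating along segments, define

$$(SZ)(z)=\int_a^z\Big[Z(\xi)A_0(\xi)+(\xi-a)\int_0^1Z\big(a+\rho(\xi-a)\big)A\big(\xi,(\rho-1)(\xi-a)\big)\,d\rho\Big]d\xi .$$

This operator acts both on bounded holomorphic functions on $\Omega$ and on continuous functions on $[a,b]$. In either case, induction gives

$$|S^kZ(z)|\le\frac{c^k|z-a|^k}{k!}\sup|Z|,\qquad c=\sup|A_0|+\operatorname{diam}\Omega\cdot\sup|A| .$$

By (5.2), $X=Z_0+SX$ on $[a,b]$. Iterating gives $X=\sum_{k\ge0}S^kZ_0$ there. The series converges uniformly on $\Omega$, so its sum is holomorphic. ∎
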